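# A square-root threshold in the complexity of optimal highway pricing on acyclic networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the time needed to solve exactly the toll optimization problem of Labbé, Marcotte and Savard on a network with $m$ toll arcs and $K$ commodities. Under the Exponential Time Hypothesis, we prove that time $2^{\Omega(m\log m)}$ is necessary as soon as $K$ may reach $m^{1/2+\varepsilon}$, for any fixed $\varepsilon>0$. This holds even on acyclic networks with polynomially bounded data. On acyclic networks the exponent $1/2$ is best possible: we solve the problem in time $2^{O(m)}$, up to a polynomial factor, when $K\le\sqrt{m/\log m}$. On arbitrary networks, the same running time is obtained when $K\le (m/\log m)^{1/3}$.

**Keywords:** Toll setting. Bilevel programming. Exact algorithms. Exponential Time Hypothesis.

## 1 Introduction

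We consider a leader who sets tolls on $m$ arcs of a network in order to maximize revenue, knowing that each of $K$ commodities will then travel on a shortest path. This is the Toll Optimization Problem (TOP), introduced by Labbé, Marcotte and Savard [12]. Their main theorem states that TOP is strongly NP-complete. It does not say how much time the problem requires, or how that time depends on the number of commodities. The present paper addresses these two questions.

The reduction in [12] uses negative costs and positive lower bounds on tolls. Roch, Savard and Marcotte [14] removed both features and gave a logarithmic approximation algorithm for a single commodity. Joret [11] proved APX-hardness, and Briest et al. [3] ruled out approximation ratios below 2 unless P = NP. Approximation algorithms for several commodities are due to Briest, Hoefer and Krysta [4].

Less is known about exact solution. The reduction in [14] has a linear number of toll arcs, so it gives a lower bound of $2^{\Omega(m)}$ under the Exponential Time Hypothesis (ETH). In the other direction, Bui, Carvalho and Neto [5] showed that TOP is polynomial for fixed $m$, by enumerating the total flows on the toll arcs. This method takes time $(K+1)^m$, up to a polynomial factor. These are the best published bounds that we know of. When $K=m^\kappa$ for a constant $\kappa>0$, they leave the exponent anywhere between $m$ and $m\log m$.

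In the first part of the paper, we strengthen the hardness theorem. For every $\kappa>1/2$, ETH implies that TOP with at most $m^\kappa$ commodities requires time $2^{\Omega(m\log m)}$ (Theorem 1). The instances are acyclic, their data are nonnegative integers of polynomial size, and tolls may be either nonnegative or unrestricted. The main difficulty is that there are far fewer commodities than toll arcs. Each commodity must therefore enforce many constraints, without taking a shortcut along the route of another.

In the second part, we give a faster algorithm for few commodities (Theorem 2). It shows that the exponent $1/2$ is sharp on acyclic networks. The resulting running times are summarized in Table 1.

| Networks with $K\le m^\kappa$ | Time $2^{\Theta(m)}$ | Time $2^{\Theta(m\log m)}$ |
|---|---|---|
| acyclic | $0\le\kappa<1/2$ | $\kappa>1/2$ |
| arbitrary | $0\le\kappa<1/3$ | $\kappa>1/2$ |

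*Table 1: Optimal running times for fixed $\kappa$. Polynomial factors are omitted, and the lower bounds assume ETH.*

Several tools are borrowed. Packing the colours of many vertices into one variable is the usual route to bounds of the form $2^{\Omega(m\log m)}$; see Lokshtanov, Marx and Saurabh [13] and Cygan et al. [8]. Routing constraints through a sorting procedure and using equal-revenue demand curves are also standard devices. Buyers of at most two items appear in Balcan and Blum [1]. From the theory of distance preservers we take the use of grid lines as shortest paths and the counting of branching points, due to Coppersmith and Elkin [7] and Bodwin [2]. The sampling estimate in Section 4 follows Clarkson and Shor [6].

Section 2 states the model and shows how paths can be recovered from flows on toll arcs. Section 3 contains the lower bound, and Section 4 the algorithm. Section 5 lists the cases that we do not settle.

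## 2 The model and its reactions

Let $G=(V,A)$ be a directed graph, with parallel arcs allowed. The set $A$ is partitioned into a set $A_1$ of $m$ toll arcs and a set $A_2$ of toll-free arcs. Arc $a$ has a fixed cost $c_a$. The toll $T_a$ on $a\in A_1$ has a lower bound $l_a$, possibly $-\infty$, and we put $T_a=0$ on $A_2$. Commodity $k\in\{1,\dots,K\}$ has origin $s_k$, destination $t_k$ and demand $d_k>0$. All finite data are rational. If $\Phi_k$ denotes the set of nonnegative unit flows from $s_k$ to $t_k$, the problem is

$$
\text{(TOP)}\qquad \max_{T\ge l,\;x}\ \sum_{k} d_k\sum_{a\in A_1}T_ax^k_a
\quad\text{subject to}\quad
x^k\in\arg\min_{x'\in\Phi_k}\sum_{a\in A}(c_a+T_a)x'_a\quad\forall k .
$$

Ties are thus broken in favour of the leader. We write $c(P)$ and $T(P)$ for sums over a sequence $P$ of arcs. Logarithms are in base 2, and $O^*$ hides a factor polynomial in the input length.

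A vector $T\ge l$ is *admissible* if $c+T$ has no negative cycle. We make two assumptions.

**Assumption 1** *An admissible vector exists, and every commodity has a toll-free path.*

**Assumption 2** *No admissible vector creates a cycle $C$ with $c(C)+T(C)=0$ and $T(C)>0$.*

Assumption 2 only excludes instances with unbounded revenue. It holds automatically if $c\ge0$ or if $G$ is acyclic. Under these assumptions, each commodity pays the largest toll found on one of its shortest paths, and the resulting revenue $R(T)$ is bounded from above.

We next fix a way of breaking the remaining ties. Number the arcs and let $\xi_a=2^i$ for the $i$-th arc. For an admissible $T$, give arc $a$ the weight

$$(c_a+T_a,\ -T_a,\ \xi_a),$$

and compare weights lexicographically. Every cycle has positive weight, and distinct simple paths from $u$ to $v$ have distinct weights. If $v$ is reachable from $u$, flow decomposition shows that there is a unique unit flow of minimum weight from $u$ to $v$. It is a simple path, which we call *canonical* and denote by $\pi_T(u,v)$. Subpaths of canonical paths are canonical.

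The *reaction* to $T$ is the family of paths $\pi_T(s_k,t_k)$, $1\le k\le K$. It satisfies $R(T)=\sum_k d_kT(\pi_T(s_k,t_k))$. The *load* of a family of paths is the vector that gives, for each toll arc, the number of paths of the family that use it.

The next two propositions adapt the method of [5] to our setting.

**Proposition 1** *Given pairs $(u_i,v_i)$ and the load $f$ of the family $(\pi_T(u_i,v_i))_i$, one can compute this family in polynomial time without knowing $T$.*

**Proof.** Consider families of unit flows $x^i$ from $u_i$ to $v_i$ whose sum $x$ equals $f$ on $A_1$. The total weight of such a family is $(cx+Tf,\,-Tf,\,\xi x)$. The canonical paths form such a family, and they are the unique minimizer of total weight. Since $Tf$ is constant, they are the unique lexicographic minimizer of $(cx,\xi x)$. This minimizer is found by solving two linear programs that do not involve $T$. $\square$

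**Proposition 2** *Given a list of families of paths $(P_1,\dots,P_K)$ that contains every reaction, TOP can be solved with one linear program per family. In particular, TOP can be solved in time $O^*((K+1)^m)$.*

**Proof.** For each family in which every $P_k$ leads from $s_k$ to $t_k$, maximize $\sum_kd_kT(P_k)$ over $T\ge l$ and potentials $\lambda^k$, subject to

$$\lambda^k_j-\lambda^k_i\le c_a+T_a\quad\text{for all $k$ and all } a=(i,j),\qquad\text{with equality if } a\in P_k .$$

The feasible vectors $T$ are the admissible vectors for which every $P_k$ is a shortest path. A feasible $T$ therefore has objective value at most $R(T)$. Conversely, any admissible $T$ is feasible, with value $R(T)$, in the program of its own reaction. The best solution over the list is thus optimal for TOP.

The load of a reaction lies in $\{0,\dots,K\}^m$. To obtain a list, apply Proposition 1 to each such vector, and discard the vectors for which the procedure does not return paths. $\square$

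## 3 The case of many commodities

ETH states that, for some $\delta>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{\delta N})$. We use two standard consequences. The first is the sparsification result of Impagliazzo, Paturi and Zane [10]. The second follows from it by the linear-size reductions of [9]; see also [8].

* **(E1)** For some $\delta'>0$, 3-SAT with $N$ clauses cannot be solved in time $O(2^{\delta' N})$.
* **(E2)** For some $\beta>0$, 3-colourability of graphs with $n$ vertices and maximum degree at most four cannot be decided in time $O(2^{\beta n})$.

We first compress a colouring instance into $O(n/\log n)$ variables, each of which interacts with few others. We then express the constraints in terms of tolls, and finally build a network that enforces them.

### 3.1 From colourings to wire systems

A *wire system* consists of the following data.

* A bipartite multigraph $H$ without isolated vertices. Its two sides are called *left* and *right*, and its edges are called *wires*.
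* An integer $D\ge2$. We write $[D]=\{1,\dots,D\}$.
* For each vertex $z$ and each ordered pair $(e,f)$ of wires incident to $z$, a nonempty relation $R_{zef}\subseteq[D]^2$. When $e=f$, this relation is contained in the diagonal.

A *solution* gives each wire $e$ a value $\alpha_e\in[D]$ so that $(\alpha_e,\alpha_f)\in R_{zef}$ for all $z,e,f$.

**Proposition 3** *Let a graph with $n\ge2$ vertices and maximum degree at most four be given. Let $b$ be an integer with $1\le b\le n$, and put $\rho=\lceil(\log n)/b\rceil$. In time polynomial in $n$ and $2^b$, one can construct a wire system that has a solution if and only if the graph is 3-colourable. It has $D=3^b$, at most $8\rho n/b$ wires, and maximum degree at most $8b2^b$.*

**Proof.** Create four *tokens* for each vertex of the graph. Assign to each edge one token of each endpoint, using no token twice. Let $\Pi_0$ be a list of the $4n$ tokens that starts with the assigned tokens, the two tokens of each edge being adjacent.

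Write the vertex numbers $0,\dots,n-1$ with $\rho$ digits in base $2^b$. For $1\le i\le\rho$, obtain $\Pi_i$ from $\Pi_{i-1}$ by a stable sort on the $i$-th least significant digit of the token's vertex. This is radix sort, so $\Pi_\rho$ is sorted by vertex.

Cut each list into *blocks* of $4b2^b$ consecutive tokens, the last block being possibly shorter. The two tokens of an edge lie in one block of $\Pi_0$, and the four tokens of a vertex lie in one block of $\Pi_\rho$. The blocks are the vertices of $H$. Those of $\Pi_i$ are on the left if $i$ is even, and on the right otherwise.

For each block of $\Pi_{i-1}$ and each block of $\Pi_i$, split their common tokens into nonempty groups of size at most $b$, with at most one group smaller than $b$. Each group is a wire joining the two blocks. A token of a block lies on at most two wires incident to that block, so degrees are at most $8b2^b$.

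To count the wires, we claim that at most $4n/b$ pairs of blocks of $\Pi_{i-1}$ and $\Pi_i$ intersect. This is clear if each list has one block. Otherwise, each list has at most $2n/(b2^b)$ blocks. The tokens of a block of $\Pi_{i-1}$ that have a given $i$-th digit are consecutive in $\Pi_i$, so they meet at most two blocks of $\Pi_i$. Each block of $\Pi_{i-1}$ thus meets at most $2\cdot2^b$ blocks of $\Pi_i$, which proves the claim. At most $4n/b$ groups have size $b$, so there are at most $8n/b$ wires for each $i$.

The value of a wire is a string of $b$ colours, whose initial entries colour its tokens. The relation $R_{zef}$ requires equal values if $e=f$, and imposes the following conditions on the tokens of $e$ and $f$.

* A token that lies on both wires receives the same colour from both.
* If $z$ is a block of $\Pi_0$, the two tokens of an edge receive different colours.
* If $z$ is a block of $\Pi_\rho$, tokens of the same vertex receive the same colour.

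The conditions at any one block can be met simultaneously, so the relations are nonempty.

A proper colouring of the graph clearly gives a solution. Conversely, each token lies on exactly one wire between any two consecutive lists. In a solution, the first condition gives the token a single colour along all these wires. The other two conditions then yield a proper colouring. $\square$

### 3.2 From wire systems to tolls

Fix a wire system with $w$ wires and maximum degree at most $g$, and put $U=D(D+1)$. For each wire $e$ and each of its two ends $z$, create a *low* toll arc $a^-(e,z)$ and a *high* toll arc $a^+(e,z)$. These $4w$ arcs have distinct endpoints and zero fixed cost.

The value $\alpha\in[D]$ is *encoded* on the low and high arcs by the respective tolls

$$\big(\alpha,\ D(D+1-\alpha)\big)\ \text{ at a left end},\qquad \big(D+1-\alpha,\ D\alpha\big)\ \text{ at a right end}.$$

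A *test* is a pair $(Q,X)$, where $Q$ is a sequence of one or two toll arcs and $X$ is a nonempty subset of $\{1,\dots,U\}$. A toll vector *passes* the test if $T(Q)\in X$. At each vertex $z$ we impose the following tests.

* Each low arc is tested alone, with $X=[D]$.
* Each high arc is tested alone, with $X=\{D,2D,\dots,D^2\}$.
* For each ordered pair $(e,f)$ of wires at $z$, we test $Q=(a^-(e,z),a^+(f,z))$. Here $X$ consists of the sums of the low toll encoding $\alpha$ and the high toll encoding $\alpha'$ at $z$, for $(\alpha,\alpha')\in R_{zef}$.

There are at most $3g^2$ tests at each vertex, and each has $|X|\le D^2$. For each wire $e$ with left end $z$ and right end $z'$, we also impose

$$T_{a^-(e,z)}+T_{a^-(e,z')}\ge D+1,\qquad T_{a^+(e,z)}+T_{a^+(e,z')}\ge U. \tag{1}$$

**Proposition 4** *The wire system has a solution if and only if some toll vector passes all tests and satisfies (1). Any such vector consists of positive integers.*

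**Proof.** The encoding of a solution passes all tests and satisfies (1) with equality.

Conversely, suppose that $T$ passes all tests and satisfies (1). By the one-arc tests, each toll is a positive integer and encodes a value. A sum $i+Dj$ with $i,j\in[D]$ determines $i$ and $j$. Hence the tests with $e=f$ force the two arcs at the end $z$ of $e$ to encode the same value $\alpha_{e,z}$. The other two-arc tests then enforce the relations at $z$.

The first inequality in (1) reads $\alpha_{e,z}\ge\alpha_{e,z'}$, and the second reads $\alpha_{e,z'}\ge\alpha_{e,z}$. The two ends of every wire therefore agree. $\square$

We now replace each test by a revenue function. Let $\nu$ be the number of tests, and put $W=2\nu U^2+1$. For a test $(Q,X)$ with $X=\{\theta_1<\dots<\theta_r\}$, let $W_i=\lceil W/\theta_i\rceil$ and $W_{r+1}=0$. Create $r$ *buyers* of $Q$, the $i$-th having budget $\theta_i$ and integer weight $W_i-W_{i+1}\ge0$. With $y^+=\max\{y,0\}$, define

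$$\varphi_X(y)=\sum_{i:\ y\le\theta_i}(W_i-W_{i+1})\,y^+ .$$

This equals $W_iy^+$ for the least $i$ with $y\le\theta_i$, and it equals zero if $y>\theta_r$. Since $W/\theta_i\le W_i\le W/\theta_i+1$ and $1\le\theta_i\le U$, we have

$$
\begin{aligned}
\varphi_X(y)&\ge W &&\text{if } y\in X,\\
\varphi_X(y)&\le W+U &&\text{for all real } y,\\
\varphi_X(y)&\le W+U-\frac{W}{2U} &&\text{unless } \theta-\tfrac12<y\le\theta\text{ for some }\theta\in X.
\end{aligned}\tag{2}
$$

As a small illustration, take $X=\{2,3,6\}$ and $W=6$. The three buyers then have weight one, and the revenue reaches its maximum of 6 exactly at the prices 2, 3 and 6.

### 3.3 The network

Giving each buyer its own commodity would require more than $w$ commodities. Instead, we place the vertices of $H$ in a grid and let one commodity act for buyers all along a line. A single further commodity enforces all the inequalities (1).

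**Proposition 5** *Given a wire system, one can construct in time polynomial in $w,g,D$ an integer $\tau$ and an acyclic TOP instance with $4w+1$ toll arcs and*

$$K=O\big(g^4D^4\sqrt w\,\log^2(wgD)\big)$$

*commodities. Its costs and demands are nonnegative integers bounded by a polynomial in $w,g,D$. If the system has a solution, then $R(T)\ge\tau$ for some $T\ge0$. If it has none, then $R(T)<\tau$ for every real vector $T$.*

**Proof.** *The lines.* Put

$$F=3g^2D^2,\qquad J=\lfloor\log W\rfloor+1,\qquad L=\lceil\sqrt w\,\rceil,\qquad \Gamma=3UL+1 .$$

At each vertex of $H$, number the buyers with distinct elements of $\{0,\dots,F-1\}$. Their weights are at most $W$, so they have at most $J$ binary digits. Suppose that buyer $i$ has arc sequence $Q$ and budget $\theta$. For each power $2^j$ in the binary expansion of its weight, create a *request* $(Q,\theta)$ with *slope* $iJ+j$. The requests at a vertex have distinct slopes.

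The following construction is carried out separately for the two sides of $H$. Place the vertices of the side at distinct points of $\{1,\dots,L\}^2$, together with their toll arcs. Consider all lines

$$y=y_0+\sigma x,\qquad 0\le\sigma<FJ,\qquad -FJL<y_0\le L,$$

with $\sigma$ and $y_0$ integers. Each request is *carried* by the unique line that has its slope and passes through its vertex.

Each line has private nodes $\mathrm{out}(x)$ for $0\le x\le L$ and $\mathrm{in}(x)$ for $1\le x\le L+1$, located at its point of abscissa $x$. It also has a commodity from $\mathrm{out}(0)$ to $\mathrm{in}(L+1)$, with demand $2^{\sigma\bmod J}$. The toll-free arcs on each side are listed in Table 2.

| Arc | From | To | Fixed cost |
|---|---|---|---|
| travel, $0\le x\le L$ | $\mathrm{out}(x)$ | $\mathrm{in}(x+1)$ | $\Gamma\sigma^2$ |
| bypass, $1\le x\le L$ | $\mathrm{in}(x)$ | $\mathrm{out}(x)$ | $\lvert Q\rvert U+\theta$, or $0$ if there is no request |
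| entry | $\mathrm{in}(x)$ | tail of the first arc of $Q$ | $0$ |
| exit | head of the last arc of $Q$ | $\mathrm{out}(x)$ | $U$ |
| connector | head of $a^-(e,z)$ | tail of $a^+(f,z)$ | $U$ |

*Table 2: The first four rows refer to a line of slope $\sigma$ and to the request $(Q,\theta)$, if any, that it carries at abscissa $x$. There is one connector for each two-arc test.*

*The inspector.* Add nodes $s_0,t_0$ and a commodity of demand $W$ from $s_0$ to $t_0$, called the *inspector*. Join $s_0$ to $t_0$ by a toll arc $a_0$ of fixed cost zero and by a toll-free arc of cost $U$.

Write each inequality in (1) as $T_a+T_{a'}\ge\theta$, with $a$ on the left and $a'$ on the right. For this inequality, add three toll-free arcs:

* from $s_0$ to the tail of $a$, with cost $0$;
* from the head of $a$ to the tail of $a'$, with cost $U-\theta\ge0$;
* from the head of $a'$ to $t_0$, with cost $0$.

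This completes the network. To see that it is acyclic, list $s_0$, the left side, the right side and $t_0$, in that order. Order each side by abscissa. At a given abscissa, list the in-nodes, the low arcs, the high arcs and the out-nodes. Every arc then points forward.

Each commodity has a toll-free path. We have $K\le1+4(FJ)^2L$ and $\nu\le4w+2wg$, which give the stated size bounds.

*Revenue from the lines.* Consider a path for the commodity of a line of slope $\sigma$. It cannot leave its side, since it could not return. Within that side, only travel arcs change the location. The path therefore uses exactly $L+1$ travel arcs, and their slopes $\sigma_0,\dots,\sigma_L$ sum to $(L+1)\sigma$. Consequently

$$\sum_i\sigma_i^2=(L+1)\sigma^2+\sum_i(\sigma_i-\sigma)^2 .$$

If some $\sigma_i\ne\sigma$, the fixed cost of the path is at least $\Gamma(L+1)\sigma^2+\Gamma$. The toll-free path along the line costs at most $\Gamma(L+1)\sigma^2+3UL$, which is smaller. A path that changes slope can thus be shortest only if its total toll is negative.

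If all $\sigma_i=\sigma$, the path uses the travel arcs of its own line. Between $\mathrm{in}(x)$ and $\mathrm{out}(x)$, it takes either the bypass or the route through the arcs $Q$ of the request carried there. No other route exists, because the line has only one entry and one exit at that point, and connectors lead only from low arcs to high arcs. The route through $Q$ costs $|Q|U+T(Q)$. It is no more expensive than the bypass exactly when $T(Q)\le\theta$.

In both cases, the payment per unit of demand is at most the sum of $T(Q)^+$ over the requests of the line that satisfy $T(Q)\le\theta$. Equality holds when $T\ge0$. The demands of the lines that carry a buyer's requests add up to the weight of that buyer. Hence

$$\text{revenue from all lines}\ \le\sum_{(Q,X)}\varphi_X(T(Q)),\qquad\text{with equality if } T\ge0, \tag{3}$$

where the sum runs over all tests.

*Revenue from the inspector.* Fixed costs are nonnegative, so the inspector's payment per unit is at most the cost of its shortest path. This cost is always at most $U$. It is at most $U-1$ if some inequality in (1) is violated by at least one.

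Now suppose that $T\ge0$ satisfies (1) and that $T_{a_0}=U$. A path that uses an exit or a connector costs at least $U$. Any other path from $s_0$ to $t_0$ is either one of the two direct arcs or the route of an inequality, which costs $U-\theta+T_a+T_{a'}\ge U$. Thus $a_0$ is a shortest path, and the inspector pays $U$ per unit.

*The target.* Set $\tau=(\nu+U)W$. If the system has a solution, take the tolls of Proposition 4 and $T_{a_0}=U$. By (2), (3) and the preceding paragraph, $R(T)\ge\tau$.

Conversely, let $T$ be a real vector with $R(T)\ge\tau$. Suppose that the third bound in (2) applies to some test, or that some inequality in (1) is violated by at least one. Then

$$R(T)\le\nu(W+U)+UW-\frac W{2U}=\tau+\nu U-\frac W{2U}<\tau,$$

a contradiction. So, for each test, $T(Q)$ lies in $(\theta-\frac12,\theta]$ for some $\theta\in X$, and each violation of (1) is smaller than one.

Round every toll up to an integer, obtaining $\hat T$. The one-arc tests show that each low or high toll increases by less than $1/2$. Hence $\hat T(Q)=\lceil T(Q)\rceil\in X$ for every test. Since $\hat T\ge T$ is integral, it also satisfies (1). By Proposition 4, the system has a solution. $\square$

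### 3.4 Computational complexity

**Theorem 1** *Assume ETH. There is a constant $\gamma_0>0$ with the following property. For every rational $\kappa>1/2$, TOP with $K\le m^\kappa$ cannot be solved in time*

$$O^*\big(m^{\gamma\kappa m}\big),\qquad\text{where }\ \gamma=\gamma_0\min\{1,\kappa-\tfrac12\}^2 .$$

*This remains true on acyclic networks whose costs and demands are nonnegative integers bounded by a polynomial in $m$ (depending on $\kappa$). It holds both when all $l_a=0$ and when all $l_a=-\infty$.*

**Proof.** Put $\varepsilon=\kappa-1/2$ and $\eta=\min\{1,\varepsilon\}$. Take a graph with $n$ vertices and maximum degree at most four, where $n$ is sufficiently large in terms of $\varepsilon$. Apply Proposition 3 with

$$b=\Big\lceil\frac{\varepsilon\log n}{12}\Big\rceil,\qquad\text{so that}\qquad \rho\le\rho_0:=\Big\lceil\frac{12}\varepsilon\Big\rceil ,$$

and then apply Proposition 5. The resulting instance has $4w+1\le32\rho_0n/b+1$ toll arcs. Add isolated toll arcs until their number is

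$$m=\lceil33\rho_0n/b\rceil=\Theta(n/\log n).$$

The construction takes time polynomial in $n$, and all data are polynomially bounded in $m$. For either choice of $l$, the optimal revenue is at least $\tau$ if and only if the graph is 3-colourable.

We have $g^4D^4=O(b^4\,1296^b)$ and $\log1296<10.4$. Therefore

$$K=O\big(n^{0.87\varepsilon}\sqrt m\,\log^6n\big),$$

which is at most $m^{1/2+\varepsilon}=m^\kappa$ for large $n$.

Next, $m\le34\rho_0n/b\le408\rho_0n/(\varepsilon\log n)\le n$. Using $\rho_0\le13/\eta$ and $\kappa/\varepsilon\le3/(2\eta)$, we obtain

$$\kappa\,m\log m\le408\,\rho_0\,\frac\kappa\varepsilon\,n\le\frac{8000\,n}{\eta^2}.$$

Take $\gamma_0=\beta/10^4$, with $\beta$ as in (E2). An algorithm with the stated running time would decide 3-colourability in time $2^{0.8\beta n}n^{O(1)}$, contradicting (E2). $\square$

**Remark:** The reduction is polynomial and uses polynomially bounded numbers, so it also proves strong NP-hardness unconditionally. Theorem 1 further shows that, under ETH, the bound $(K+1)^m$ of Proposition 2 is optimal up to a constant factor in the exponent when $K=m^\kappa$ and $\kappa>1/2$.

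## 4 The case of few commodities

The enumeration in Proposition 2 spends about $\log K$ bits on the load of each toll arc. With few commodities this is wasteful, because paths that share many arcs must share whole subpaths. We shall cut the paths into pieces and count each distinct piece only once.

Throughout this section, $h=2$ if the network is acyclic and $h=3$ otherwise.

### 4.1 The number of links

Fix a reaction and a set $S\subseteq A_1$. A *link* of $S$ is an ordered pair of arcs of $S$ that some path of the reaction traverses in that order, with no arc of $S$ in between. Let $\ell(S)$ be the number of distinct links.

The following bound is the distance preserver estimate of [7] for $h=2$ and of [2] for $h=3$. We include the proof in the form that we need.

**Proposition 6** *We have $\ell(S)\le\Lambda(|S|)$, where $\Lambda(y)=4y+4Ky^{1-1/h}$.*

**Proof.** Assume that $S\ne\emptyset$. Consider first a group of at most $j=\lceil|S|^{1/h}\rceil$ paths of the reaction. For $a\in S$, let $\delta_a$ be the number of links of this group that end at $a$. For each of these links, select one path of the group that realizes it. This selects $\delta_a$ distinct paths at $a$.

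No set of $h$ paths is selected at two different arcs. Otherwise, two of these paths would traverse the two arcs in the same order, say $a$ before $a'$. This follows from acyclicity when $h=2$, and from the pigeonhole principle when $h=3$. Being canonical, the two paths would coincide from $a$ to $a'$. They would then realize the same link ending at $a'$, contrary to their selection.

It follows that $\sum_a\binom{\delta_a}h\le\binom jh$. Since $\delta_a\le h-1+\binom{\delta_a}h$ and $j\le2|S|^{1/h}$, the number of links of the group is at most

$$(h-1)|S|+\frac{2^h|S|}{h!}\le4|S|.$$

The $K$ paths can be divided into at most $1+K|S|^{-1/h}$ such groups. $\square$

### 4.2 An exact algorithm

**Theorem 2** *Under Assumptions 1 and 2, and for $m\ge2$, TOP can be solved deterministically in time*

$$O^*\Big(\Big(2+\frac{K^h\log m}{m}\Big)^{O(m)}\Big),$$

*where $h=2$ on acyclic networks and $h=3$ on arbitrary networks. The costs and the lower bounds on tolls may have any sign.*

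**Proof.** Put $M=m/\log m$ and $\Delta=\max\{1,K^h/M\}$. If $K>M$, then $\Delta\ge K$ and Proposition 2 gives the result. Assume from now on that $K\le M$, and set

$$n=M\Delta^{-1/(h-1)},\qquad q=n/m,\qquad\Lambda=\Lambda(n).$$

We have $1\le n\le M\le m$ and $Kn^{1-1/h}=KM^{1-1/h}\Delta^{-1/h}\le M$. Therefore

$$4K\le\Lambda\le8M,\qquad\Lambda/n\le8\Delta. \tag{4}$$

We show that every reaction has a short description, from which it can be recovered in polynomial time.

*Cutting the paths.* Fix a reaction. Given $S\subseteq A_1$, cut each of its paths at the tails of the arcs of $S$ that it uses, and discard empty pieces. Each piece is canonical, so it is determined by its endpoints.

Each path has at most two *end pieces*, namely its first and its last. Every other piece corresponds to a link. The number of distinct pieces is thus at most $Z_1=\ell(S)+2K$. Let $Z_2$ be the sum, over the distinct pieces, of their numbers of toll arcs.

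Choose $S$ at random, including each toll arc independently with probability $q$. The function $\Lambda(\cdot)$ is concave, so Proposition 6 and (4) give $\mathbb EZ_1\le2\Lambda$.

To bound $\mathbb EZ_2$, consider the distinct pairs $(a,a')$ of toll arcs such that $a$ precedes $a'$ on some path of the reaction. The number $r$ of toll arcs strictly between them does not depend on the path. The pair is a link with probability $q^2(1-q)^r$. We have $1-q\le(1-q/2)^2$ and $r(1-q/2)^r\le re^{-qr/2}\le1/q$. Hence

$$r\,q^2(1-q)^r\le\frac4q\Big(\frac q2\Big)^2\Big(1-\frac q2\Big)^r .$$

The right-hand side is $4/q$ times the probability that the pair is a link when arcs are sampled with probability $q/2$. Summing over all pairs, the expected sum of $r$ over the links of $S$ is at most $4\Lambda(n/2)/q\le4\Lambda/q$.

The first piece of a path contains, in expectation, at most $\sum_{i\ge1}(1-q)^i\le1/q$ toll arcs outside $S$. The same holds for its last piece. Finally, every piece contains at most one arc of $S$. Thus

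$$\mathbb EZ_2\le\frac{4\Lambda}q+\frac{2K}q+2\Lambda\le\frac{7\Lambda}q .$$

By Markov's inequality and (4), some set $S$ satisfies both

$$Z_1\le6\Lambda\le48M\qquad\text{and}\qquad Z_2\le21\Lambda/q\le168\,\Delta m. \tag{5}$$

*The description.* For such a set $S$, record the following two items.

1. For each distinct piece, its two endpoints and its *multiplicity*, that is, the number of commodities whose path has it as a piece.
2. The load of the family of distinct pieces, each counted once.

From the endpoints and item 2, Proposition 1 recovers the pieces. Adding them with their multiplicities gives the load of the reaction. A second application of Proposition 1, to the pairs $(s_k,t_k)$, recovers the reaction itself.

*The enumeration.* The endpoints of pieces are origins, destinations or tails of toll arcs, so they range over at most $3m$ known nodes. Multiplicities are at most $K\le m$. By (5), the number of possibilities for item 1 is at most

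$$(9m^3+1)^{48M}=2^{O(m)}.$$

Item 2 is a vector of $m$ nonnegative integers whose sum is at most $168\Delta m$. The number of possibilities for it is at most

$$\binom{m+\lfloor168\Delta m\rfloor}{m}\le\big(e(1+168\Delta)\big)^m .$$

The algorithm runs through all these descriptions and attempts to decode each one, discarding it if either step fails to return paths. This produces a list of $(2\Delta)^{O(m)}$ families that contains every reaction. Proposition 2 completes the proof. Randomness was used only to show that a description exists. $\square$

### 4.3 The threshold

**Corollary 1** *Assume ETH, fix $\kappa\ge0$, and consider TOP on acyclic networks with $K\le m^\kappa$. Up to polynomial factors, the optimal running time is $2^{\Theta(m)}$ if $\kappa<1/2$, and $2^{\Theta(m\log m)}$ if $\kappa>1/2$. At $\kappa=1/2$, time $2^{O(m\log\log m)}$ suffices. On arbitrary networks, the optimal running time is $2^{\Theta(m)}$ if $\kappa<1/3$, and $2^{\Theta(m\log m)}$ if $\kappa>1/2$.*

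**Proof.** The upper bounds follow from Theorem 2 and Proposition 2. The lower bound for $\kappa>1/2$ follows from Theorem 1, applied with a rational exponent in $(1/2,\kappa]$.

The remaining bound, $2^{\Omega(m)}$ for one commodity, is implicit in [14]. For completeness, here is a variant of that reduction.

Take a 3-SAT formula. Delete tautological clauses, and insert a unit clause on a fresh variable between any two consecutive clauses. Let $N$ be the resulting number of clauses. Create nodes $v_0,\dots,v_N$ and one commodity of unit demand from $v_0$ to $v_N$.

For clause $i$, join $v_{i-1}$ to $v_i$ by a toll-free arc of cost 2. For each of its literals, add a route of fixed cost zero from $v_{i-1}$ to $v_i$ through a toll arc with private endpoints. For contradictory literals in clauses $i<j$, add a toll-free *shortcut* from the head of the first toll arc to the tail of the second, with cost $2(j-i-1)-1\ge1$. The network is acyclic, and $m\le3N$.

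If the formula is satisfiable, charge 2 on one true literal per clause and $2N+1$ on all other toll arcs. Any path with a shortcut then costs more than $2N$, and the revenue is $2N$.

Conversely, a path that yields revenue at least $2N$ costs at most $2N$, so its fixed cost is zero. It therefore uses one toll arc per clause. Each of these tolls is at most 2, and hence exactly 2. No two of the chosen literals are contradictory, since their shortcut would give a cheaper path. The formula is thus satisfiable, and (E1) gives the bound. $\square$

## 5 Conclusion and extensions

Under ETH, the exponent in the running time of toll optimization on acyclic networks changes from $m$ to $m\log m$ when the number of commodities passes $m^{1/2}$. Above this threshold, enumerating the flows on the toll arcs is optimal up to a constant factor in the exponent. Below it, the overlap between shortest paths yields a single-exponential algorithm.

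Three cases are not settled here. First, on acyclic networks with $K=\sqrt m$, our bounds are $2^{\Omega(m)}$ and $2^{O(m\log\log m)}$. Second, Theorem 1 uses demands of different, though polynomially bounded, sizes, and we do not prove it for equal demands.

Third, we do not determine the running time on networks with cycles when $1/3\le\kappa\le1/2$. The same two exponents appear in Open Question 1 of Bodwin [2] on distance preservers, and progress on that question would carry over. Indeed, the proof of Theorem 2 depends on the structure of the network only through the number of links. If a class of networks satisfies $\ell(S)=O(|S|+K^{h'})$ for some constant $h'\ge1$, the same proof with $n=m/\log m$ gives time $O^*(2^{O(m)})$ on that class whenever $K\le(m/\log m)^{1/h'}$.
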